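# Lower Bounds for Following Low-Dimensional Families of Primal-Dual Trajectories

Claude

*Autonomous unpublished manuscript*

**Abstract**

The *profile* of a feasible primal-dual pair in linear programming is its vector of complementarity products divided by the duality gap. Along the central path, weighted paths, and the potential-reduction trajectories of Kojima, Mizuno, and Yoshise, the profile evolves independently of the problem data. Following the central path can take exponentially many straight steps, and we ask whether other trajectories of this kind can do better.

Fix a semialgebraic, or more generally o-minimally definable, set of profiles of dimension $k$, and fix a tolerance factor. We construct a linear program with $n$ variables on which every feasible polygonal path from unit gap to optimality, with profiles within the tolerance of this set, has at least $\frac1{12}2^{\lfloor n/(18(k+1))\rfloor}$ segments. The set may contain arbitrarily unbalanced profiles, and the path may be chosen with full knowledge of the data. A step bound polynomial in $n$ therefore requires $k=\Omega(n/\log n)$. This is sharp up to the logarithm, since one member of an $(n-1)$-parameter family of potential functions always has a straight trajectory. For Newton steps of length at most two, a similar bound holds when only the iterates and the targets are restricted.

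**Key words:** linear programming, potential-reduction methods, weighted centers, target-following methods, straight line complexity, lower bounds.

**AMS subject classification:** 90C05, 90C51, 90C60

## 1 Introduction

A strictly feasible primal-dual pair of a linear program is determined by its complementarity products $x_is_i$. An interior-point method can therefore be designed by deciding how these products should go to zero. Keeping them equal gives the central path. Keeping their ratios fixed gives a weighted path. More general prescriptions give the *target-following* methods of Mizuno [13] and of Jansen, Roos, Terlaky, and Vial [8].

Potential-reduction methods appear to be different, since they prescribe no path and only decrease a merit function, usually that of Tanabe [15] and Todd and Ye [16]. Tütüncü [17] asked why they nevertheless behave like path-following methods, both in their limit points and in their iteration counts. He integrated the vector field of the Kojima-Mizuno-Yoshise (KMY) algorithm [10] and found that its trajectories consist of weighted centers, with explicit weights that do not involve the problem data. His formula explains the limit points of the trajectories. It also raises a question about iteration counts: can any such family of trajectories be fundamentally easier to follow than the central path?

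The central path itself can be hard to follow. Allamigeon, Benchimol, Gaubert, and Joswig [1] constructed problems with $n$ variables on which every polygonal path in a wide neighborhood of the central path has $2^{\Omega(n)}$ segments. This has been extended to other self-concordant barriers [3, 19] and to Markov decision processes [12]. In the opposite direction, a short polygonal path near the central path leads to a fast algorithm [2, 6].

These lower bounds all rely on centrality. They cover reweighting schemes with bounded weight ratios, such as that of Lee and Sidford [11]. They do not cover a method that makes some products negligible, by amounts and at moments that depend on the data. At the other extreme, when all products but one vanish, one obtains parametric simplex paths. For these there are separate lower bounds, from Murty's example [14] to the work of Black and Xue on coherent paths [5].

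This article treats the range between these extremes. Call the vector $(x_is_i/x^Ts)_{i=1}^n$ the *profile* of a feasible pair. Let $\Sigma$ be a set of profiles of dimension $k$ that is semialgebraic or, more generally, definable in an o-minimal structure, and let $K\ge1$. Theorem 5.1 provides a linear program with $n$ variables on which every feasible polygonal path from unit gap to optimality, with profiles within a factor $K$ of $\Sigma$, has at least

$$\tfrac1{12}\,2^{\lfloor n/(18(k+1))\rfloor}$$

segments. Only $\Sigma$ and $K$ are fixed before the problem. The path may move through $\Sigma$ in any way, and the gap need not decrease monotonically.

For example, a method may split the variables into $k+1$ groups, give each group an arbitrary weight, and keep revising both the groups and the weights. The bound applies even if the method knows the optimal solution. Taking for $\Sigma$ the uniform profile alone recovers the iteration bound of [1], with a weaker constant in the exponent.

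It follows that a number of steps polynomial in $n$ requires $\Omega(n/\log n)$ degrees of freedom in the profile. On the other hand, $n-1$ degrees of freedom suffice, and they are available within potential reduction. At the parameter value $\rho=2n$, which is the threshold singled out in [17], a suitably weighted potential function has a straight trajectory to the optimal set. Its weights are defined from an optimal solution, so this is an existence statement and not an algorithm.

As in [1], our problems contain very large numbers. The results concern bounds in terms of $n$ alone and do not conflict with polynomial bounds in the input length. They also say nothing about methods whose profiles are unrestricted.

The proof uses small systems of linear inequalities that approximate the functions $u^{1-\delta}v^\delta$ and $u^\delta v^{1-\delta}$ over a very large range. We connect two such systems in series. In the middle of any long feasible segment, the second system must then carry a share of the duality gap that is neither too large nor too small, on a scale set by $\delta$. Using $k+1$ unrelated exponents forces $k+1$ unrelated shares, which a set of dimension $k$ cannot always supply.

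The first half of our recursion, which replaces two numbers by multiples of their minimum and their sum, comes from [1]. It is related to the folding construction of Ben-Tal and Nemirovski [4]. To our knowledge, the second half, which makes the size independent of $\delta$, and the two-sided estimate of the shares are new.

Section 2 describes the trajectories and their profiles. Section 3 constructs the linear programs, and Section 4 analyzes their long feasible segments. The lower bounds are proved in Section 5. We write $e$ for a vector of ones and $x\circ s$ for the componentwise product. Inequalities between vectors are componentwise.

## 2 Potential-Reduction Trajectories and Their Profiles

Consider the pair of problems

$$\min\{c^Tx: Ax=b,\ x\ge0\},\qquad \max\{b^T\pi: A^T\pi+s=c,\ s\ge0\}, \tag{1}$$

where $x,s\in\Re^n$, $n\ge 2$, and $A$ has full row rank. Let $\mathcal F$ be the set of feasible pairs $z=(x,s)$. Let $\mathcal F^0$ be the set of strictly positive feasible pairs, which we assume is nonempty. The map $z\mapsto x\circ s$ is a diffeomorphism from $\mathcal F^0$ onto the positive orthant [9].

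The gap $g(z):=x^Ts=c^Tx-b^T\pi$ is an affine function on $\mathcal F$. When it is positive, the profile of $z$ is

$$\omega(z):=\frac{x\circ s}{g(z)}\ \in\ \mathcal P:=\{\omega\in\Re^n:\omega\ge0,\ e^T\omega=1\}.$$

The Newton direction at $z\in\mathcal F^0$ for a target vector $t\ge0$ is defined by

$$A\Delta x=0,\qquad A^T\Delta\pi+\Delta s=0,\qquad s\circ\Delta x+x\circ\Delta s=t-x\circ s. \tag{2}$$

For $\rho>n$ and $q\in\mathcal P$, consider the weighted potential function

$$\Phi_{\rho,q}(x,s):=\rho\ln(x^Ts)-n\sum_{i=1}^nq_i\ln(x_is_i).$$

The choice $q=e/n$ gives the Tanabe-Todd-Ye function. The KMY direction for $\Phi_{\rho,q}$ is (2) with $t=(n/\rho)g(z)q$. Along a trajectory of this vector field, the last equation of (2) gives

$$\dot g=-\Big(1-\frac n\rho\Big)g,\qquad \dot\omega=\frac n\rho\,(q-\omega). \tag{3}$$

Let the trajectory start at $z^0$, with gap $g^0$ and profile $\omega^0$, and put $\theta=g/g^0$. Solving (3) yields

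$$x\circ s=g^0\big(\theta q+\theta^{\rho/(\rho-n)}(\omega^0-q)\big),\qquad 0<\theta\le1. \tag{4}$$

For $q=e/n$ this is the characterization in [17, Section 4.2]. When $\rho=2n$ the products are quadratic in $\theta$, as they are along a line. This has the following consequence.

**Proposition 2.1** *Let $z^0\in\mathcal F^0$, let $z^*$ be an optimal pair, and put $q=(x^*\circ s^0+x^0\circ s^*)/g^0$. Then $q\in\mathcal P$, and the trajectory of $\Phi_{2n,q}$ from $z^0$ is the line segment from $z^0$ to $z^*$.*

**Proof:**
The equations $(x^0-x^*)^T(s^0-s^*)=0$ and $x^*\circ s^*=0$ give $e^Tq=1$. For $0<\theta\le1$, the point $\theta z^0+(1-\theta)z^*$ lies in $\mathcal F^0$ and has products $g^0(\theta^2\omega^0+\theta(1-\theta)q)$. This is (4) with $\rho=2n$, and the products determine the point. ∎

We now specify what it means to follow a family of trajectories. For $\Sigma\subseteq\mathcal P$ and $K\ge1$, let

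$$\mathcal N_K(\Sigma):=\{\omega\in\mathcal P:\ \hat\omega/K\le\omega\le K\hat\omega\ \text{ for some }\hat\omega\in\Sigma\}.$$

A polygonal path in $\mathcal F$ *stays in* $\mathcal N_K(\Sigma)$ if each of its points with positive gap has its profile in this set. Every standard wide neighborhood of the central path has its profiles in $\mathcal N_K(\{e/n\})$ for some $K$.

Some regularity of $\Sigma$ is needed, since a smooth curve can be dense in $\mathcal P$. We call a set *definable* if it is definable in a fixed o-minimal expansion of the real field [7]. Semialgebraic sets qualify, and the reader may think of these throughout. One may also allow exponentials, logarithms, and real powers [18]. Finite unions and definable images do not raise the dimension of definable sets.

Here are three definable sets of dimension at most $k$:

- **(a)** all profiles with at most $k+1$ distinct nonzero entries;
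- **(b)** the profiles in a finite union of linear subspaces of dimension $k+1$;
- **(c)** the profiles proportional to $(\exp(d_i^T\xi))_{i=1}^n$ for some $\xi\in\Re^k$, where the vectors $d_i$ are fixed.

## 3 A Family of Linear Programs

Throughout this section and the next, $r\ge4$ is an integer and $N:=2^r$.

### 3.1 Polyhedral Power Functions

Fix integers $a\ge N$ and $T\ge a^{5N}$, and put

$$\delta:=\frac{\ln a}{\ln T},\qquad E:=a^N,\qquad \Lambda:=T^6,\qquad T_l:=T^{2^l}.$$

Then $0<\delta<1/2$, $\Lambda^\delta=a^6$, and $T_l^\delta=a^{2^l}$.

For $u,v\ge0$, let $\varphi_0(u,v)=u$ and $\psi_0(u,v)=v$. Define recursively

$$\begin{aligned}
\bar u&=T_l\min\{u,v\}, & \bar v&=(u+v)/2,\\
L&=T_l^{\delta-1}\varphi_l(\bar u,\bar v), & U&=T_l^{-\delta}\psi_l(\bar u,\bar v),\\
\varphi_{l+1}(u,v)&=L+\min\{U,u\},\qquad & \psi_{l+1}(u,v)&=L+\min\{U,v\}.
\end{aligned} \tag{5}$$

All coefficients are positive rationals. The functions are nonnegative, nondecreasing, and positively homogeneous.

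**Lemma 3.1** *For all $u,v\ge0$ we have $\varphi_r(u,v)\le Eu$ and $\psi_r(u,v)\le Ev$. If $u,v>0$ and $T^{-N}\le u/v\le T^N$, then*

$$a^{-2}\le\frac{\varphi_r(u,v)}{u^{1-\delta}v^\delta}\le a^2,\qquad a^{-2}\le\frac{\psi_r(u,v)}{u^\delta v^{1-\delta}}\le a^2. \tag{6}$$

**Proof:**
Suppose that $\varphi_l\le D_lu$ and $\psi_l\le D_lv$ with $D_l\ge1$. Then $L\le a^{2^l}D_l\min\{u,v\}$, so we may take $D_{l+1}=2a^{2^l}D_l$. Starting from $D_0=1$ gives $D_r=2^ra^{N-1}\le E$.

For (6), let $H_l=2^la$. We show by induction that the two ratios, with $l$ in place of $r$, lie in $[1/H_l,H_l]$ whenever $1/T_l\le u/v\le T_l$. For $l=0$ the ratios are $(u/v)^{\pm\delta}$, and the claim holds.

For the induction step we may assume $u\le v\le T_l^2u$, because exchanging $u$ and $v$ exchanges $\varphi_{l+1}$ and $\psi_{l+1}$. Put $P=u^{1-\delta}v^\delta$ and $Q=u^\delta v^{1-\delta}$, so that $u\le P\le Q\le v$.

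We have $\bar u=T_lu$ and $\max\{u,v/2\}\le\bar v\le v$. Hence $1/T_l\le\bar u/\bar v\le T_l$, and the induction hypothesis gives

$$\frac P{2H_l}\le L\le H_lP,\qquad \frac Q{2H_l}\le U\le H_lQ.$$

Consequently,

$$\frac P{2H_l}\le L\le\varphi_{l+1}\le L+u\le2H_lP,\qquad
\frac Q{2H_l}\le\min\{U,v\}\le\psi_{l+1}\le L+U\le2H_lQ.$$

This completes the induction. Finally, $T_r=T^N$ and $H_r\le a^2$. ∎

Evaluating the pair $(\varphi_r,\psi_r)$ by (5) requires $3r$ minima, and all other operations are linear. Replace each minimum by a new variable, constrained to be nonnegative and at most each of the two arguments. This gives a vector $y$ of $3r$ variables and $9r$ homogeneous linear inequalities in $(u,v,y)$. The two functions become linear forms $\tilde\varphi$ and $\tilde\psi$ with nonnegative coefficients.

We call this system a *module* with parameter $a$. Its *inputs* are $u$ and $v$, and its *outputs* are the linear forms

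$$u':=u/E+\tilde\varphi,\qquad v':=v/E+\tilde\psi. \tag{7}$$

A solution $(u,v,y)$ of the inequalities is a *state* of the module. The terms $u/E$ and $v/E$ ensure that a fixed fraction of each input passes through in every state.

**Lemma 3.2** *A module has the following properties.*

*(i) Every state satisfies $u,v\ge0$, $u/E\le u'\le2Eu$, and $v/E\le v'\le2Ev$. Moreover, $y$ is bounded by a constant multiple of $u+v$.*

*(ii) For all $u,v\ge0$, the choice $y=0$ gives a state with outputs $(u/E,v/E)$. If $u,v>0$, some state with these inputs satisfies all the inequalities strictly.*

*(iii) Consider a state with $v>0$, and let $\tilde u\ge u$. If $\tilde u/v$ and $\tilde u/(\Lambda v)$ lie in $[T^{-N},T^N]$, then some state with inputs $(\tilde u,\Lambda v)$ has first output at least $a^2u'/2$. If $\tilde u/v$ and $\Lambda\tilde u/v$ lie in this interval, then some state with inputs $(\Lambda\tilde u,v)$ has second output at least $a^2v'/2$.*

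**Proof:**
The constraints for the first minimum imply $u,v\ge0$. By induction along the order of evaluation, each new variable is at most the value of its minimum in (5). Setting every variable equal to that value gives a state. Thus $0\le\tilde\varphi\le\varphi_r(u,v)$ and $0\le\tilde\psi\le\psi_r(u,v)$, and both upper bounds are attained. Together with Lemma 3.1, this proves (i).

If $y=0$, all arguments of the minima are nonnegative and $\tilde\varphi=\tilde\psi=0$. If $u,v>0$, set each variable in turn to half the smaller of its two arguments. This proves (ii).

In the first case of (iii), the range condition gives $\tilde u/E\le\tilde u^{1-\delta}v^\delta$. By monotonicity and (6),

$$u'\le\tilde u/E+\varphi_r(\tilde u,v)\le2a^2\tilde u^{1-\delta}v^\delta,\qquad
\varphi_r(\tilde u,\Lambda v)\ge a^{-2}\Lambda^\delta\tilde u^{1-\delta}v^\delta=a^4\tilde u^{1-\delta}v^\delta.$$

In the second case we obtain in the same way $v'\le2a^2\tilde u^\delta v^{1-\delta}$ and $\psi_r(\Lambda\tilde u,v)\ge a^4\tilde u^\delta v^{1-\delta}$. ∎

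### 3.2 The Problems and Their Duals

Let $m\ge1$ and $n\ge18mr$. Choose integers

$$a_1,\dots,a_m\ge mN,\qquad T\ge\max_ja_j^{5N}, \tag{8}$$

and put $E_j:=a_j^N$ and $B_j:=E_j^5$.

For each $j$, take two modules, labeled $(j,1)$ and $(j,2)$, with parameter $a_j$ and the common value $T$. Module $(j,i)$ has inputs $(u_{j,i-1},v_{j,i-1})$ and outputs $(u_{ji},v_{ji})$. All the first modules have the same inputs, $(u_{j0},v_{j0})=(u_0,v_0)$. The variables of our problem are $u_0$, $v_0$, and the vectors $y$ of the $2m$ modules:

$$\begin{array}{ll}
\min & f:=u_0-\sum_{j=1}^mE_j^{-3}u_{j2}\\[2pt]
\text{subject to} & h:=v_0-\sum_{j=1}^mE_j^{-3}v_{j2}=1,\\[2pt]
& \text{the inequalities of all modules.}
\end{array} \tag{9}$$

To have exactly $n$ inequalities, add $n-18mr$ copies of the redundant inequality $u_0\ge0$ to module $(1,1)$.

Let $x\in\Re^n$ be the vector of slacks, and let $I_{ji}$ be the set of indices belonging to module $(j,i)$. We number the inequalities in a way that depends only on $n$, $m$, and $r$. The map from the variables to $x$ is linear. It is injective, because each component of each $y$ is a slack, and each of $u_0,v_0$ is a sum of two slacks. In terms of $x$, problem (9) therefore has the form (1) with rational data.

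By Lemma 3.2(i), $u_{j2}\le4E_j^2u_0$ and $v_{j2}\le4E_j^2v_0$. Since $\sum_j4/E_j\le1/2$, the module inequalities imply

$$u_0/2\le f\le u_0,\qquad v_0/2\le h\le v_0. \tag{10}$$

Lemma 3.2(ii), followed by a rescaling to $h=1$, gives a strictly feasible $x$. By (10) and Lemma 3.2(i), the primal level sets are bounded, so the dual is strictly feasible by a theorem of the alternative. Hence $\mathcal F^0\ne\emptyset$.

If $s$ is dual feasible, then $s^Tx-f$ is constant on the hyperplane $h=1$. Denote the constant by $\lambda$; it is an affine function of $s$. A linear form that vanishes on this hyperplane is zero, so

$$s^Tx=f+\lambda h \tag{11}$$

identically in the variables of (9). In particular, $g=f+\lambda$ on $\mathcal F$. The next lemma splits (11) into one identity for each module, by assigning prices to the inputs and outputs.

**Lemma 3.3** *For every dual feasible $s$ there are numbers $\alpha_{ji},\beta_{ji}$ ($1\le j\le m$, $0\le i\le2$), depending affinely on $s$, such that*

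$$\alpha_{j2}=E_j^{-3},\qquad\beta_{j2}=\lambda E_j^{-3},\qquad\sum_j\alpha_{j0}=1,\qquad\sum_j\beta_{j0}=\lambda,$$

*and, for $i=1,2$,*

$$\sum_{p\in I_{ji}}s_px_p=(\alpha_{j,i-1}u+\beta_{j,i-1}v)-(\alpha_{ji}u'+\beta_{ji}v'). \tag{12}$$

*Here (12) is an identity of linear forms in the inputs $u,v$ and the vector $y$ of module $(j,i)$, considered in isolation. In particular, its right-hand side is nonnegative in every state of that module.*

**Proof:**
Define $\alpha_{j2}$ and $\beta_{j2}$ as stated. Then (11) reads

$$s^Tx+\sum_j(\alpha_{j2}u_{j2}+\beta_{j2}v_{j2})=u_0+\lambda v_0.$$

The vector $y$ of module $(j,2)$ occurs only in the part $\sum_{p\in I_{j2}}s_px_p+\alpha_{j2}u_{j2}+\beta_{j2}v_{j2}$, so its coefficients in this part vanish. The part is therefore a linear form in the two inputs of the module. Call its coefficients $\alpha_{j1}$ and $\beta_{j1}$.

Substitute these forms into the identity and repeat the argument for the modules $(j,1)$. This defines $\alpha_{j0}$ and $\beta_{j0}$ and leaves $\sum_j(\alpha_{j0}u_0+\beta_{j0}v_0)=u_0+\lambda v_0$. All the coefficients obtained are affine in $s$. ∎

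For $z\in\mathcal F$, define $Y_{ji}:=\alpha_{ji}u_{ji}+\beta_{ji}v_{ji}$. By (12), module $(j,i)$ contributes $Y_{j,i-1}-Y_{ji}$ to the duality gap.

**Lemma 3.4** *At every point of $\mathcal F$ with gap $g$, and for all $j$ and $i$,*

$$0\le u_{ji},\beta_{ji}\le B_jg,\qquad B_j^{-1}\le v_{ji},\alpha_{ji}\le B_j,\qquad Y_{ji}\ge g/B_j,\qquad Y_{j0}\le2g.$$

**Proof:**
Apply (12) to the states with $y=0$ and inputs $(1,0)$ and $(0,1)$. This gives $\alpha_{j,i-1}\ge\alpha_{ji}/E_j$ and $\beta_{j,i-1}\ge\beta_{ji}/E_j$. Hence

$$\alpha_{ji}\ge E_j^{i-5},\qquad\beta_{ji}\ge\lambda E_j^{i-5}.$$

Summing the second inequality over $j$ at $i=0$ gives $\lambda\ge\lambda\sum_jE_j^{-5}$, so $\lambda\ge0$. All prices are thus nonnegative. It follows that $\alpha_{j0}\le1$ and $\beta_{j0}\le\lambda$, and then that $\alpha_{ji}\le E_j^2$ and $\beta_{ji}\le E_j^2\lambda$.

By (10), $0\le f\le u_0\le2f$ and $1\le v_0\le2$. Lemma 3.2(i) now gives

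$$E_j^{-i}f\le u_{ji}\le8E_j^2f,\qquad E_j^{-i}\le v_{ji}\le8E_j^2.$$

All the assertions follow from these estimates and $g=f+\lambda$. ∎

## 4 Profiles Along Long Segments

We first show that, in the middle of a segment along which the gap changes by a large factor, every module loses most of the value of its inputs. No assumption of centrality is made.

**Lemma 4.1** *Let $z_-,z_+\in\mathcal F$ have gaps $g/\Lambda$ and $\Lambda g$, both in $[T^{1-N},1]$. At the point $z$ between them with gap $g$,*

$$Y_{ji}\le\frac{Y_{j,i-1}}{2a_j}\qquad(1\le j\le m,\ i=1,2).$$

**Proof:**
Fix a module and write $a=a_j$ and $B=B_j$. Denote its inputs and their prices by $u,v,\alpha,\beta$, and its outputs and their prices by $u',v',\alpha',\beta'$. A subscript $-$ or $+$ indicates evaluation at $z_-$ or $z_+$, and no subscript indicates evaluation at $z$. All eight quantities are nonnegative affine functions on $\mathcal F$, and

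$$z=(1-\theta)z_-+\theta z_+,\qquad\theta=\frac1{\Lambda+1}.$$

Therefore

$$\begin{aligned}
\alpha'u'&=(1-\theta)\alpha'u'_-+\theta^2\alpha'_+u'_++\theta(1-\theta)\alpha'_-u'_+,\\
\beta'v'&=(1-\theta)\beta'_-v'+\theta^2\beta'_+v'_++\theta(1-\theta)\beta'_+v'_-.
\end{aligned} \tag{13}$$

Put $\zeta=B^2g/\Lambda$. By Lemma 3.4, each of the first two terms on each line is at most $\zeta$. We estimate the two remaining terms by testing the prices at one endpoint against a state built from the other endpoint.

For the first line, apply Lemma 3.2(iii) to the state at $z_+$ with $\tilde u=u_++g$. Since $B\le T$, the range conditions hold:

$$\frac{\tilde u}{\Lambda v_+}\ge\frac{g}{\Lambda B}\ge T^{-N},\qquad\frac{\tilde u}{v_+}\le2B^2\le T^N.$$

We obtain a state with inputs $(u_++g,\Lambda v_+)$ and first output at least $a^2u'_+/2$. Evaluating (12) at this state, with the prices of $z_-$, gives

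$$\frac{a^2}2\,\alpha'_-u'_+\le\alpha_-u_++\alpha_-g+\Lambda\beta_-v_+.$$

Multiply by $\theta(1-\theta)$. The first term on the right becomes at most $\alpha u$, because $(1-\theta)\alpha_-\le\alpha$ and $\theta u_+\le u$. Each of the other two becomes at most $\zeta$. Together with (13), this gives

$$\alpha'u'\le2a^{-2}\alpha u+4\zeta. \tag{14}$$

For the second line, apply Lemma 3.2(iii) to the state at $z_-$ with $\tilde u=u_-+g/\Lambda$. Here $\tilde u/v_-\ge g/(\Lambda B)\ge T^{-N}$ and $\Lambda\tilde u/v_-\le2B^2\le T^N$. We obtain a state with inputs $(\Lambda u_-+g,v_-)$ and second output at least $a^2v'_-/2$. With the prices of $z_+$, identity (12) gives

$$\frac{a^2}2\,\beta'_+v'_-\le\beta_+v_-+\alpha_+g+\Lambda\alpha_+u_-.$$

After multiplication by $\theta(1-\theta)$, the three terms on the right are at most $\beta v$, $\zeta$, and $\zeta$. Hence

$$\beta'v'\le2a^{-2}\beta v+4\zeta. \tag{15}$$

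Finally, $g\le BY_{j,i-1}$ by Lemma 3.4, and $\Lambda\ge B^6$. Thus $8\zeta\le8B^{-3}Y_{j,i-1}\le a^{-2}Y_{j,i-1}$. Adding (14) and (15) yields $Y_{ji}\le3a^{-2}Y_{j,i-1}$, which suffices because $a\ge6$. ∎

For a profile $\omega$, let

$$\sigma_j(\omega):=\sum_{p\in I_{j2}}\omega_p$$

be the share of the gap carried by module $(j,2)$. The next theorem shows that every short path must pass through a point where all $m$ shares have prescribed orders of magnitude.

**Theorem 4.1** *Consider problem (9) with parameters satisfying (8). Let a polygonal path in $\mathcal F$ join a point with gap at least $1$ to a point with gap at most $T^{1-N}$. If the path has fewer than $N/12$ segments, then it contains a point $z$ with positive gap such that*

$$a_j^{-5N}\le\sigma_j(\omega(z))\le a_j^{-1}\qquad\text{for all }j=1,\dots,m. \tag{16}$$

**Proof:**
The values of $\log_Tg$ along the path cover the interval $[1-N,0]$. There are at most $(N-1)/12$ segments, so one of them covers a closed subinterval of length $12$. Since $\Lambda=T^6$, this segment contains points $z_-$, $z$, $z_+$ as in Lemma 4.1.

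At $z$ we have $g\,\sigma_j=Y_{j1}-Y_{j2}$. Lemmas 4.1 and 3.4, applied to the first module, give

$$Y_{j1}-Y_{j2}\le Y_{j1}\le\frac{Y_{j0}}{2a_j}\le\frac g{a_j}.$$

Applied to the second module, they give

$$Y_{j1}-Y_{j2}\ge(2a_j-1)Y_{j2}\ge\frac g{B_j}=a_j^{-5N}g.$$

These are the two inequalities in (16). ∎

## 5 The Lower Bounds

### 5.1 Polygonal Paths

It remains to choose the numbers $a_j$ so that no profile near $\Sigma$ satisfies (16).

We use the cell decomposition theorem [7, Chapter 3]. Given finitely many definable subsets of $\Re^m$, it provides a finite partition of $\Re^m$ into cells such that each given set is a union of cells. The projections of the cells to the first $j$ coordinates form such a partition of $\Re^j$. Over each cell of $\Re^{j-1}$, the cells of $\Re^j$ are the graphs of finitely many ordered continuous functions, together with the bands that these graphs determine.

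**Lemma 5.1** *Let $Z\subseteq\Re^m$ be definable with dimension less than $m$. For each positive integer $a$, let $J(a)$ be a compact interval in $(0,\infty)$, and suppose that $\max J(a)\to0$ as $a\to\infty$. Then $J(a_1)\times\cdots\times J(a_m)$ is disjoint from $Z$, provided that each $a_j$ is sufficiently large in terms of $a_1,\dots,a_{j-1}$.*

**Proof:**
Take a cell decomposition for $Z$ and the coordinate hyperplanes. Let $C_0$ be the single point of $\Re^0$. Given a cell $C_{j-1}$ of $\Re^{j-1}$, the set $C_{j-1}\times\{0\}$ is a union of cells and contains no band, so it is one of the graphs over $C_{j-1}$. Let

$$C_j=\{(\xi,\xi_j):\xi\in C_{j-1},\ 0<\xi_j<\chi_j(\xi)\}$$

be the band directly above it. The function $\chi_j$ is either continuous and positive or identically $+\infty$.

The cell $C_m$ is nonempty and open. It cannot be contained in $Z$, so it is disjoint from $Z$.

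Suppose that the compact box $J(a_1)\times\cdots\times J(a_{j-1})$ lies in $C_{j-1}$. Then $\chi_j$ has a positive lower bound on this box. Hence $J(a_1)\times\cdots\times J(a_j)\subseteq C_j$ for all large $a_j$. The lemma follows by induction. ∎

We can now prove the main result.

**Theorem 5.1** *Let $\Sigma\subseteq\mathcal P$ be definable with dimension at most $k$, and let $K\ge1$. There are a linear program (1) with $n$ variables, rational data, and $\mathcal F^0\neq\emptyset$, and a number $\varepsilon\in(0,1)$, with the following property. Every polygonal path in $\mathcal F$ that joins a point with gap at least $1$ to a point with gap at most $\varepsilon$, and that stays in $\mathcal N_K(\Sigma)$, has at least*

$$\tfrac1{12}\,2^{\lfloor n/(18(k+1))\rfloor}$$

*segments.*

**Proof:**
Put $m=k+1$, $r=\lfloor n/(18m)\rfloor$, and $N=2^r$. If $r\le3$, the bound is less than one and any problem with rational data and $\mathcal F^0\ne\emptyset$ will do. Assume that $r\ge4$.

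The linear map $\sigma=(\sigma_1,\dots,\sigma_m)$ depends only on $n$, $m$, and $r$. The set $Z=\sigma(\Sigma)$ is definable and has dimension less than $m$. Apply Lemma 5.1 with

$$J(a)=[a^{-5N}/K,\ K/a],$$

choosing every $a_j\ge mN$. Then choose $T$ as in (8), take problem (9), and put $\varepsilon=T^{1-N}$.

Suppose that a path as in the statement has fewer than $N/12$ segments. By Theorem 4.1, it contains a point $z$ satisfying (16). There is an $\hat\omega\in\Sigma$ with $\hat\omega/K\le\omega(z)\le K\hat\omega$. Summing over $I_{j2}$ shows that $\sigma_j(\hat\omega)\in J(a_j)$ for every $j$. This contradicts the choice of the $a_j$. ∎

Suppose, for instance, that $\Sigma$ and $K$ admit paths from unit gap to optimality with at most $n^\gamma$ segments on all problems with $n$ variables. Then

$$\dim\Sigma+1>\frac n{18(\gamma\log_2n+5)}.$$

For $\Sigma=\mathcal P$, which has dimension $n-1$, a single segment suffices, and by Proposition 2.1 this segment is a potential-reduction trajectory. Its profiles lie on a line, so it is essential in Theorem 5.1 that $\Sigma$ be fixed before the problem. A data-dependent choice among finitely many sets of dimension $k$ is allowed, however many there are, because their union still has dimension $k$.

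For example (a) of Section 2, the parameters can be given explicitly. Let $a_1$ be the least integer greater than $\max\{mN,nK^2\}$, and put $a_{j+1}=a_j^{6N}$ and $T=a_m^{5N}$.

At a point satisfying (16), list the largest entry of the profile, followed by its largest entries in $I_{12},\dots,I_{m2}$. These are $k+2$ positive numbers, and each is more than $K^2$ times the next. The profile is therefore not within a factor $K$ of any profile with at most $k+1$ distinct nonzero entries. In this case the encoding length of (9) is $2^{O(n)}\log(2K)$.

### 5.2 Trajectories and Newton Steps

Let $\Sigma^{(p)}$ be the set of convex combinations of $p$ elements of $\Sigma$. If $\Sigma$ is definable with dimension at most $k$, then $\Sigma^{(p)}$ is definable with dimension at most $p(k+1)-1$.

We first apply Theorem 5.1 to the trajectories of Section 2. Within the given set, the starting profile and the potential function may be selected after the problem is known.

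**Corollary 5.1** *Let $\Sigma$, $k$, and $K$ be as in Theorem 5.1. There are a linear program with $n$ variables and $\mathcal F^0\neq\emptyset$, and an $\varepsilon\in(0,1)$, for which the following holds. Take any $\rho>n$, any $q\in\Sigma$, and any trajectory of $\Phi_{\rho,q}$ whose initial profile lies in $\Sigma$. Let $\Gamma$ be the set of profiles of this trajectory. Then every polygonal path in $\mathcal F$ from gap at least $1$ to gap at most $\varepsilon$ that stays in $\mathcal N_K(\Gamma)$ has at least $\frac1{12}2^{\lfloor n/(36(k+1))\rfloor}$ segments.*

**Proof:**
By (3), $\Gamma$ lies on the segment from the initial profile to $q$, and hence in $\Sigma^{(2)}$. Apply Theorem 5.1 to this set. ∎

So far the profile has been restricted along entire segments. For methods that take Newton steps, it is enough to restrict the iterates and the targets. The argument extends the corresponding observation for neighborhoods of the central path in [1].

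**Theorem 5.2** *Let $\Sigma$, $k$, and $K$ be as in Theorem 5.1. There are a linear program with $n$ variables and $\mathcal F^0\neq\emptyset$, and an $\varepsilon\in(0,1)$, for which the following holds. Let $z^0,\dots,z^{M-1}\in\mathcal F^0$ and $z^M\in\mathcal F$ satisfy $g(z^0)\ge1$, $g(z^M)\le\varepsilon$, and*

$$z^{i+1}=z^i+\eta_i\Delta z^i,\qquad0<\eta_i\le2,$$

*where $\Delta z^i$ solves (2) at $z^i$ for a target $t^i\ge0$. Suppose that each nonzero vector among the $x^i\circ s^i$ and the $t^i$, divided by the sum of its entries, lies in $\mathcal N_K(\Sigma)$. Then*

$$M\ge\tfrac1{12}\,2^{\lfloor n/(54(k+1))\rfloor}.$$

**Proof:**
Consider one step, with length $\eta$ and target $t$. Let $w(\tau)$ be the vector of products at $z^i+\tau\eta\Delta z^i$. It is quadratic in $\tau$, and $\dot w(0)=\eta(t-w(0))$ by (2). A quadratic is determined by $w(0)$, $\dot w(0)$, and $w(1)$, so

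$$w(\tau)=(1-\tau)(1+\tau-\eta\tau)\,w(0)+\eta\tau(1-\tau)\,t+\tau^2w(1).$$

For $0\le\tau\le1$ and $\eta\le2$, the three coefficients are nonnegative. Each profile along the step is therefore a convex combination of at most three elements of $\mathcal N_K(\Sigma)$, and so it lies in $\mathcal N_K(\Sigma^{(3)})$. Apply Theorem 5.1 to $\Sigma^{(3)}$. ∎

A KMY step of length $\eta$ multiplies the gap by $1-\eta(1-n/\rho)$. For $\rho\ge2n$, feasibility alone therefore forces $\eta\le2$, and the step length condition holds for every line search. With $\rho=2n$ and the weights of Proposition 2.1, one step of length $2$ solves the problem.

Applied to example (a), Theorem 5.2 shows what such speed requires. On the problem it provides, a potential-reduction method with $\rho\ge2n$ can beat the stated bound only if one of its weight vectors, or the vector of products at one of its iterates, has more than $k+1$ different orders of magnitude.

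Two questions remain open. We do not know whether the exponent $n/(k+1)$ has the right order when $k$ grows with $n$. Our results also do not apply directly to the primal-dual Iri-Imai field, the second field studied in [17], because the evolution of its profiles depends on the data.
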